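# A short convergence proof for the FE-inexact heterogeneous ADMM for elliptic optimal control problems with $L^1$-control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Yu, Wang and Zhang solve sparse elliptic optimal control problems by an inexact heterogeneous ADMM (ihADMM), whose two subproblems are weighted by the mass matrix and the lumped mass matrix, respectively. Their main theorem gives global convergence and the iteration complexity $o(1/k)$. We prove it, on the whole parameter range, from a single inequality: each iteration contracts a weighted squared error, up to the square of the inner residual. No auxiliary iterates, boundedness argument or subsequences are needed. The proof allows square-summable tolerances, gives $o(1/k^2)$ under the original hypotheses, and yields a mesh-independent linear rate for exact solves. A short proof of the accompanying finite element error estimate is also given.

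## 1 Introduction

We consider the sparse optimal control problem

$$
\begin{aligned}
\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\quad&\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\\
\text{s.t.}\quad&Ay=u+y_c,\qquad u\in U_{ad}=\{v:\ a\le v\le b\ \text{a.e.}\}.
\end{aligned}\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain and $A$ is a symmetric second-order elliptic operator. The data satisfy $y_c,y_d\in L^2(\Omega)$, $-\infty<a<0<b<\infty$ and $\alpha,\beta>0$.

Stadler [2] analysed (P) and solved it by Newton-type methods. Error estimates for piecewise linear controls, including nodal quadrature of the control cost, are due to Wachsmuth and Wachsmuth [3] and to Casas, Herzog and Wachsmuth [4].

The ihADMM was introduced by Song and Yu [6] for box constraints and extended to (P) by Song, Yu, Wang and Zhang [1]. Related methods appear in [7, 8]. The main theorem of [1] states that the iterates converge and that the smallest squared KKT residual among the first $k$ iterates is $o(1/k)$. Its proof uses a second sequence of exact subproblem solutions, a lemma comparing the two sequences, and a descent inequality for each. It then establishes boundedness, passes to a subsequence to identify the multiplier, and performs a second summation for the complexity bound.

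For the classical ADMM, strong convexity and smoothness are known to turn descent into contraction; see Deng and Yin [9] and Giselsson and Boyd [10]. Recently H. Song, Yang, Yang and Yuan [11] obtained a linear rate for an inexact ADMM in sparse parabolic control, again by comparison with exact iterates. These results do not cover the ihADMM. Its change of weight adds to the $z$-subproblem a quadratic term centred at $u^{k+1}$, whereas a proximal term would be centred at $z^k$.

We take the aim of proving a contraction from [9, 10], and our error measure is a reweighting of the one in [1]. The simplification comes from treating the two subproblems separately. The $z$-step and the multiplier step are added first, which cancels all their cross terms involving $z$. The $u$-step is linear, so what remains is a scalar quadratic inequality. The inner residual enters only as a shift of $z^k$ and needs no separate analysis.

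Section 2 fixes the continuous setting. Section 3 describes the discretization and reproves the error estimate of [1]. Section 4 proves the main theorem (Theorem 2), and Section 5 concludes. The only earlier result used in Section 4 is the elementary matrix inequality (3).

## 2 The problem in function space

**Assumption 1.** The operator $A$ is given by the bilinear form

$$
a(y,v)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jv+c_0yv\Big)dx,
$$

where $a_{ij},c_0\in L^\infty(\Omega)$, $c_0\ge0$, and $(a_{ij})$ is symmetric and uniformly positive definite.

Thus $\|v\|_A=a(v,v)^{1/2}$ is equivalent to $\|\nabla v\|_{L^2}$ on $H_0^1(\Omega)$. The solution operator $\mathcal S=A^{-1}:L^2\to H^1_0$ is bounded, and it is self-adjoint for the $L^2$ inner product $(\cdot,\cdot)$. Problem (P) amounts to minimizing $J=F+G$ over $U_{ad}$, where

$$
F(v)=\frac12\|\mathcal S(v+y_c)-y_d\|_{L^2}^2,\qquad G(v)=\frac\alpha2\|v\|_{L^2}^2+\beta\|v\|_{L^1}.
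$$

Let $u$ be the unique minimizer, $y=\mathcal S(u+y_c)$, and $p=\mathcal S(y_d-y)=-\nabla F(u)$. By first-order optimality, $u$ minimizes the $\alpha$-strongly convex functional $G-(p,\cdot)$ over $U_{ad}$. Expanding the quadratic $F$ at $u$ therefore gives

$$
\frac\alpha2\|v-u\|_{L^2}^2+\frac12\|\mathcal S(v-u)\|_{L^2}^2\le J(v)-J(u),\qquad v\in U_{ad}.\tag{1}
$$

Pointwise minimization gives $u=\Pi_{[a,b]}\big(\alpha^{-1}\operatorname{sgn}(p)\max\{|p|-\beta,0\}\big)$. This is an $\alpha^{-1}$-Lipschitz function of $p$ that vanishes at $0$. Hence

$$
u\in H_0^1(\Omega),\qquad\|\nabla u\|_{L^2}\le\alpha^{-1}\|\nabla p\|_{L^2}\le C\alpha^{-1},\tag{2}
$$

where $C$ is independent of $\alpha$ because $U_{ad}$ is bounded.

## 3 Finite element approximation

Take a conforming simplicial mesh of $\Omega_h\subset\Omega$ with mesh size $h$. Let $U_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions vanishing outside $\Omega_h$. Its nodal basis $\phi_1,\dots,\phi_N$ satisfies $\phi_i\ge0$ and $\sum_i\phi_i\le1$. We identify $v_h=\sum_iv_i\phi_i$ with $v\in\mathbb R^N$.

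The stiffness, mass and lumped mass matrices are

$$
K=\big(a(\phi_i,\phi_j)\big),\qquad M=\big((\phi_i,\phi_j)\big),\qquad W=\operatorname{diag}(w_i),\quad w_i=\int_\Omega\phi_i\,dx.
$$

All three are symmetric positive definite. We write $\langle v,q\rangle_M=v^\top Mq$ and $\|v\|_M^2=\langle v,v\rangle_M$, and likewise for $W$. A norm without subscript is Euclidean. The following facts are classical; see [12] for (3).

**Lemma 1.** For all $v\in\mathbb R^N$,

$$
\|v\|_M^2\le\|v\|_W^2\le5\|v\|_M^2,\tag{3}
$$

$$
\|v\|_W^2-\|v\|_M^2\le h^2\|\nabla v_h\|_{L^2}^2.\tag{4}
$$

*Proof.* Let $v_h$ have vertex values $v_0,\dots,v_n$ on a simplex $T$, and put $c_T=|T|/((n+1)(n+2))$. The contributions of $T$ to $\|v\|_M^2$ and $\|v\|_W^2$ are

$$
c_T\Big(\sum_jv_j^2+\Big(\sum_jv_j\Big)^2\Big)\qquad\text{and}\qquad(n+2)c_T\sum_jv_j^2.
$$

The second is at most $n+2\le5$ times the first. It exceeds the first by $c_T\sum_{i<j}(v_i-v_j)^2$, which lies between $0$ and $h^2\|\nabla v_h\|_{L^2(T)}^2$. ∎

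Let $\mathbf y_c,\mathbf y_d$ be the coefficient vectors of the $L^2$-projections of $y_c,y_d$ onto $U_h$. The discretized problem of [1] is

$$
\min_{u,z\in\mathbb R^N}\ f(u)+g(z)\qquad\text{s.t.}\quad u=z,\tag{DP}
$$

where, with $\iota$ denoting the convex indicator function,

$$
f(u)=\frac12\|K^{-1}M(u+\mathbf y_c)-\mathbf y_d\|_M^2+\frac\alpha4\|u\|_M^2,\qquad
g(z)=\frac\alpha4\|z\|_W^2+\beta\|Wz\|_1+\iota_{[a,b]^N}(z).
$$

The rest of this section concerns the discretization error and is not needed in Section 4. Let $\mathcal S_h:L^2\to U_h$ be the Galerkin solution operator.

**Assumption 2.** $\|\mathcal S-\mathcal S_h\|_{L^2\to L^2}\le c_1h^2$, with $c_1$ independent of $h$.

This is the textbook estimate on which the error analysis of [1] also rests. It holds, for example, on convex polytopes with Lipschitz $a_{ij}$ and shape-regular meshes [13, 14]. We list it as a hypothesis because it relies on elliptic regularity, which bounded coefficients alone do not provide.

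As in [1, 3, 4], we use Carstensen's quasi-interpolant [5],

$$
\Pi_hv=\sum_i\pi_i(v)\phi_i,\qquad\pi_i(v)=(v,\phi_i)/w_i,
$$

which maps $U_{ad}$ into $U_h\cap U_{ad}$. For convex $\gamma\ge0$ with $\gamma(0)=0$, Jensen's inequality and $\sum_i\phi_i\le1$ give

$$
\int_\Omega\gamma(v_h)\,dx\le\sum_iw_i\gamma(v_i),\qquad\sum_iw_i\gamma(\pi_i(v))\le\int_\Omega\gamma(v)\,dx.\tag{5}
$$

The next estimate is known (cf. [5]); we include a proof.

**Lemma 2.** Under Assumptions 1 and 2, for $v,q\in H_0^1(\Omega)$,

$$
|(v-\Pi_hv,q)|\le Ch^2\|\nabla v\|_{L^2}\|\nabla q\|_{L^2}.
$$

*Proof.* The form $(v-\Pi_hv,q)=(v,q)-\sum_iw_i\pi_i(v)\pi_i(q)$ is symmetric, and it is positive semidefinite by (5). By the Cauchy–Schwarz inequality it suffices to treat $q=v$.

Let $r_h=\sum_ir_i\phi_i$ be the $a$-orthogonal projection of $v$ onto $U_h$, and let $e=v-r_h$. From $\pi_i(v)^2\ge2\pi_i(v)r_i-r_i^2$ and (4),

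$$
(v-\Pi_hv,v)\le\|e\|_{L^2}^2+\|r\|_W^2-\|r\|_M^2\le\|e\|_{L^2}^2+h^2\|\nabla r_h\|_{L^2}^2.
$$

We bound $e$ by Aubin–Nitsche duality. For $\psi=(\mathcal S-\mathcal S_h)e$, Galerkin orthogonality gives

$$
\|\psi\|_A^2=(e,\psi)\le c_1h^2\|e\|_{L^2}^2,\qquad\|e\|_{L^2}^2=a(\psi,e).
$$

So $\|e\|_{L^2}^2\le c_1h^2\|e\|_A^2$. Since $\|e\|_A$ and $\|r_h\|_A$ are at most $\|v\|_A$, the claim follows. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $(y,u)$ solve (P), let $u_h$ be the optimal control of (DP), and let $y_h=\mathcal S_h(u_h+y_c)$. Then

$$
\frac\alpha2\|u-u_h\|_{L^2}^2+\frac12\|y-y_h\|_{L^2}^2\le C(h^2+\alpha^{-1}h^2),
$$

with $C$ independent of $h$ and $\alpha$.

*Proof.* Define $F_h$ as $F$ with $\mathcal S_h$ in place of $\mathcal S$, and put

$$
G_h(v_h)=\frac\alpha4\|v\|_M^2+\frac\alpha4\|v\|_W^2+\beta\|Wv\|_1.
$$

On $U_h\cap U_{ad}$, the functional $F_h+G_h$ equals $f+g$ up to a constant, so $u_h$ minimizes it there. By (3) and (5), $G(u_h)\le G_h(u_h)$ and $G_h(\Pi_hu)\le G(u)$. By Assumption 2, $|F-F_h|\le Ch^2$ on $U_{ad}$. Therefore, with a generic constant $C$,

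$$
J(u_h)\le(F_h+G_h)(u_h)+Ch^2\le(F_h+G_h)(\Pi_hu)+Ch^2\le F(\Pi_hu)+G(u)+Ch^2.
$$

Since $F$ is quadratic, $F(\Pi_hu)-F(u)=(\Pi_hu-u,q)$, where

$$
q=\mathcal S\Big(\mathcal S\big(\tfrac12(u+\Pi_hu)+y_c\big)-y_d\Big)
$$

is bounded in $H_0^1(\Omega)$ independently of $h$ and $\alpha$. Lemma 2 and (2) now give $J(u_h)-J(u)\le C(1+\alpha^{-1})h^2$. We conclude by (1), the bound $\|y-y_h\|_{L^2}\le\|\mathcal S(u-u_h)\|_{L^2}+Ch^2$, and $h\le\operatorname{diam}\Omega$. ∎

This contains [1, Theorem 7], whose right-hand side consists of these two terms and four further nonnegative ones. For $\alpha\le\alpha_0$ it gives $\|u-u_h\|_{L^2}\le C(\alpha_0)\,\alpha^{-1}h$.

## 4 The ihADMM for the discretized problem

### 4.1 The algorithm

The function $f+g$ is closed, proper and strongly convex, and $f$ is smooth. Hence (DP) has a unique KKT point, characterized by

$$
\nabla f(u^*)+M\lambda^*=0,\qquad M\lambda^*\in\partial g(z^*),\qquad u^*=z^*.\tag{6}
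$$

Following [1], the violation of (6) is measured by

$$
R_h(u,z,\lambda)=\|M\lambda+\nabla f(u)\|^2+\operatorname{dist}^2\big(0,-M\lambda+\partial g(z)\big)+\|u-z\|^2.
$$

**Algorithm 1 (ihADMM [1]).** Choose $(u^0,z^0,\lambda^0)$, parameters $\sigma,\tau>0$ and tolerances $\epsilon_k\ge0$. For $k=0,1,\dots$, with an error vector $\delta^k$ satisfying $\|\delta^k\|\le\epsilon_k$, set

$$
\begin{aligned}
u^{k+1}&=\arg\min_u\ f(u)+\langle\lambda^k,u-z^k\rangle_M+\frac\sigma2\|u-z^k\|_M^2-u^\top\delta^k,\\
z^{k+1}&=\arg\min_z\ g(z)+\langle\lambda^k,u^{k+1}-z\rangle_M+\frac\sigma2\|u^{k+1}-z\|_W^2,\\
\lambda^{k+1}&=\lambda^k+\tau\sigma(u^{k+1}-z^{k+1}).
\end{aligned}
$$

The associated state and adjoint state are $y^k=K^{-1}M(u^k+\mathbf y_c)$ and $p^k=K^{-1}M(\mathbf y_d-y^k)$. The same formulas define $y^*,p^*$ from $u^*$.

### 4.2 Convergence results

As in [1], let $\tau\in(0,1]$ and $\sigma\in(0,\alpha/4]$. Put

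$$
\hat u^k=u^k-u^*,\qquad\hat z^k=z^k-z^*,\qquad\mu^k=\frac{\lambda^k-\lambda^*}{\sigma},\qquad d^k=(\sigma M)^{-1}\delta^k.
$$

The $u$-step satisfies $\nabla f(u^{k+1})+M\lambda^k+\sigma M(u^{k+1}-z^k)=\delta^k$. Subtracting (6) gives

$$
H\hat u^{k+1}=\hat z^k+d^k-\mu^k,\qquad H=\Big(1+\frac{\alpha}{2\sigma}\Big)I+\frac1\sigma(K^{-1}M)^2.\tag{7}
$$

The matrix $K^{-1}M$ is self-adjoint for $\langle\cdot,\cdot\rangle_M$. So $H$ is too, and its eigenvalues are at least $3$. Let $L$ be the largest one. The $z$-step satisfies

$$
M\lambda^k+\sigma W(u^{k+1}-z^{k+1})\in\partial g(z^{k+1}).\tag{8}
$$

**Proposition 1.** Let $E_k=\tau^{-1}\|\mu^k\|_M^2+5\|\hat z^k\|_W^2$ and $\theta=\tau/(6L)$. Then for all $k\ge0$,

$$
E_{k+1}\le(1-\theta)E_k+3\|d^k\|_M^2.\tag{9}
$$

*Proof.* Abbreviate $u=\hat u^{k+1}$, $z=\hat z^{k+1}$, $\mu=\mu^k$ and $s=\hat z^k+d^k$.

The operator $\partial g$ is strongly monotone in the $W$-norm with modulus $\alpha/2\ge2\sigma$. So (6) and (8) give $2\|z\|_W^2\le\langle\mu,z\rangle_M+\langle u-z,z\rangle_W$, that is,

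$$
5\|z\|_W^2\le2\langle\mu,z\rangle_M+\|u\|_W^2-\|u-z\|_W^2.
$$

The multiplier step $\mu^{k+1}=\mu+\tau(u-z)$ gives

$$
\tau^{-1}\|\mu^{k+1}\|_M^2=\tau^{-1}\|\mu\|_M^2+2\langle\mu,u-z\rangle_M+\tau\|u-z\|_M^2.
$$

Adding these and using $\tau\le1$ and (3), we obtain

$$
E_{k+1}\le\tau^{-1}\|\mu\|_M^2+2\langle\mu,u\rangle_M+5\|u\|_M^2.\tag{10}
$$

Now take coordinates in an $M$-orthonormal eigenbasis of $H$. By (7), $u_j=t_j(s_j-\mu_j)$ with $1/L\le t_j\le1/3$. Hence

$$
\begin{aligned}
2\mu_ju_j+5u_j^2&\le t_j\Big(2\mu_j(s_j-\mu_j)+\frac53(s_j-\mu_j)^2\Big)\\
&=\frac{t_j}6\Big(26s_j^2-\mu_j^2-(\mu_j+4s_j)^2\Big)\le\frac32s_j^2-\frac{\mu_j^2}{6L}.
\end{aligned}
$$

Sum over $j$, insert the result in (10), and use $\|s\|_M^2\le2\|\hat z^k\|_W^2+2\|d^k\|_M^2$. This gives

$$
E_{k+1}\le(1-\theta)\tau^{-1}\|\mu^k\|_M^2+3\|\hat z^k\|_W^2+3\|d^k\|_M^2.
$$

Since $\theta\le1/18$, we have $3\le5(1-\theta)$, and (9) follows. ∎

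We can now prove the main theorem of [1]. That paper assumes $\sum_k\epsilon_k<\infty$, which implies the hypothesis below.

**Theorem 2.** Let Assumption 1 hold, and let $\tau\in(0,1]$, $\sigma\in(0,\alpha/4]$ and $\sum_k\epsilon_k^2<\infty$. From any initial point, Algorithm 1 satisfies

$$
(u^k,z^k,\lambda^k,y^k,p^k)\longrightarrow(u^*,z^*,\lambda^*,y^*,p^*).
$$

Moreover, with $R_i=R_h(u^i,z^i,\lambda^i)$,

$$
\min_{1\le i\le k}R_i\le\frac Ck\quad(k\ge1),\qquad\lim_{k\to\infty}\Big(k\min_{1\le i\le k}R_i\Big)=0.
$$

Here $C=c\,(E_0+\sum_k\epsilon_k^2)$, where $c$ depends only on $K,M,W,\alpha,\sigma,\tau$. Thus, as in [1], once the problem, parameters and tolerances are fixed, $C$ depends only on the initial point and the solution.

*Proof.* Let $c$ denote a generic constant of the stated kind. Summing (9) gives

$$
\theta\sum_{k\ge0}E_k\le E_0+3\sum_{k\ge0}\|d^k\|_M^2\le E_0+c\sum_{k\ge0}\epsilon_k^2<\infty.\tag{11}
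$$

By (7) and (9),

$$
\|\hat u^{k+1}\|^2+\|\hat z^{k+1}\|^2+\|\mu^{k+1}\|^2\le c\,(E_k+\epsilon_k^2).\tag{12}
$$

The right-hand side tends to $0$, so $(u^k,z^k,\lambda^k)\to(u^*,z^*,\lambda^*)$. The states $y^k,p^k$ are affine functions of $u^k$, so they converge to $y^*,p^*$.

Next, (6), (8) and the multiplier step give

$$
\begin{gathered}
M\lambda^{k+1}+\nabla f(u^{k+1})=\sigma M\mu^{k+1}+(\nabla^2f)\,\hat u^{k+1},\\
\sigma(W-\tau M)(\hat u^{k+1}-\hat z^{k+1})\in-M\lambda^{k+1}+\partial g(z^{k+1}).
\end{gathered}
$$

Together with $u^{k+1}-z^{k+1}=\hat u^{k+1}-\hat z^{k+1}$ and (12), this shows that

$$
R_{k+1}\le c\,(E_k+\epsilon_k^2).\tag{13}
$$

Hence $\sum_{i\ge1}R_i\le C$ by (11). The usual argument for summable sequences (cf. [15]) finishes the proof:

$$
k\min_{1\le i\le k}R_i\le\sum_{i\ge1}R_i\le C,\qquad\frac k2\min_{1\le i\le k}R_i\le\sum_{i>k/2}R_i\longrightarrow0.\qquad∎
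$$

**Corollary 1.** In the setting of Theorem 2:

1. If $\sum_k\epsilon_k<\infty$, then $\min_{1\le i\le k}R_i=o(1/k^2)$.
2. If $\epsilon_k$ decays geometrically, then so do $R_k$ and the errors of the iterates.
3. If all $\delta^k=0$, then $E_k\le(1-\theta)^kE_0$, and $\theta$ has a positive lower bound independent of the mesh.

*Proof.* By (9), $\sqrt{E_{k+1}}\le\sqrt{1-\theta}\sqrt{E_k}+c\,\epsilon_k$. For summable $\epsilon_k$, summation and (13) give $\sum_i\sqrt{R_i}<\infty$. The last step of the preceding proof, applied to $\sqrt{R_i}$, proves the first claim.

The geometric bounds follow by iterating (9) and using (12) and (13). Finally, choose $\nu>0$ with $a(v,v)\ge\nu\|v\|_{L^2}^2$ on $H_0^1(\Omega)$. On every mesh the eigenvalues of $K^{-1}M$ lie in $(0,1/\nu]$, so

$$
\theta\ge\frac{\tau\sigma}{6(\sigma+\alpha/2+\nu^{-2})}.\qquad∎
$$

**Remark 1.** The order $\tau/L$ of $\theta$ cannot be improved. Take $y_c=y_d=0$, $z^0=0$ and $\delta^k=0$, and let $\mu^0$ be a sufficiently small eigenvector of $H$ for the eigenvalue $L$. The KKT point is zero, and $\partial g(0)=\prod_i[-\beta w_i,\beta w_i]$ is a neighbourhood of the origin. Induction with (7) and (8) gives $z^k=0$ and $\mu^k=(1-\tau/L)^k\mu^0$. Thus $E_k=(1-\tau/L)^{2k}E_0$.

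## 5 Concluding remarks

The global convergence and the iteration complexity of the ihADMM both follow from the contraction (9). Its proof uses one monotonicity inequality, the comparison (3) of the two mass matrices, and one completed square. The finite element estimate follows separately from a comparison of objective values. We have kept the parameter range $\tau\le1$, $\sigma\le\alpha/4$ of [1] and make no claim outside it.
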